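# When Can Interactions and Dependencies Be Disentangled?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attributing predictive power to main effects and interactions presupposes that a prediction function splits into such parts in exactly one way. For independent features this is Hoeffding's theorem. For three or more dependent features, the available conditions are only sufficient, and they do not even cover all Gaussian distributions. We give a necessary and sufficient condition for arbitrary features and evaluate it in two settings. For categorical features, it says that the support forms a Cohen–Macaulay complex. For log-concave features, it says that the conditional maximal correlations of *pairs* of features stay away from one, and in that case the decomposition survives every monotone transformation of the features, including binning. As a consequence, the decomposition exists and is unique for every nonsingular Gaussian copula with arbitrary continuous, discrete or mixed margins. We also show that a strictly positive density guarantees neither existence nor uniqueness.

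## 1 INTRODUCTION

A feature can be important on its own, through interactions with other features, or through its dependence on them. König, Günther and von Luxburg (2024) separate these contributions for two groups of features. Their DIP decomposition writes the optimal predictor as two main effects plus a pure interaction. They take the existence of this representation as given and prove uniqueness under positivity and regularity assumptions.

To explain all features at once, one needs a representation

$$f=\sum_{S\subseteq\{1,\dots,d\}}f_S(X_S)$$

in which no term can be predicted from a proper subset of its own features. This is the generalized functional ANOVA, or Hoeffding, decomposition (Stone, 1994; Hooker, 2007). We determine the feature distributions for which it exists and is unique.

An example shows why the answer is not obvious. Three jointly Gaussian features with correlations 0.999 look like a hard case, but we will see that every square-integrable function of them has exactly one decomposition. A mixture of two moderately correlated Gaussians looks harmless, but it can carry functions that have none.

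**Contributions**

- We show that full support does not give existence for three features and does not give uniqueness for four (Section 4).
- We prove a necessary and sufficient condition for arbitrary features: adding a feature must never remove almost all of an interaction. For categorical features the condition is topological (Section 5).
- Our main theorem shows that, for log-concave features, pairwise dependencies control interactions of every order. The resulting bounds are uniform over all monotone transformations of the features (Section 6).
- We extend DIP to any number of features (Section 7) and verify the condition for Gaussian, Clayton and Student copulas and for Dirichlet features (Section 8).

## 2 RELATED WORK

**Functional Decomposition.** For two features, the classical theory of angles between subspaces shows that the decomposition is well posed exactly when their maximal correlation is below one (Deutsch, 1995). For more features, Stone (1994) and Huang (1998) assume a density bounded above and below on a box, and Hooker (2007) uses a condition on the support. Chastaing et al. (2012) bound the density below by products of marginals, which excludes all correlated Gaussians. Il Idrissi et al. (2023) require a $2^d\times2^d$ matrix of angles to be positive definite. Ferrere et al. (2026a,b) give explicit representations for categorical features and for densities bounded above and below.

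Kuskova et al. (2026) show that the condition of Il Idrissi et al. already fails for three Gaussian features with a single correlation of $1/2$. They prove that the spaces of low-order models are nevertheless closed when only one pair is correlated. They list as open a necessary and sufficient condition for $d\ge3$ (their O4) and an extension to non-Gaussian and mixed features (O5). Theorems 5 and 8 answer these questions.

**Subspaces and Complexes.** Dymara and Januszkiewicz (2002) and Grinbaum-Reizis and Oppenheim (2019) decompose a Hilbert space along subspaces whose mutual angles are large enough. This gives further sufficient conditions. Bennequin et al. (2020) relate algebraic interaction decompositions to an intersection property and to vanishing cohomology. The algebra behind our Theorem 6 is close to the work of Stanley (1979) and Garsia (1980) on balanced Cohen–Macaulay complexes. We have not found its connection to functional ANOVA in the literature.

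**Analysis on Convex Sets.** Boman (1984) showed that sums of spaces of ridge functions on a convex domain need not be closed. Example 9 is of this kind. Splitting a mean-zero function into mean-zero pieces on Whitney cubes is an established technique (Diening et al., 2010). We develop a version for pure interactions under arbitrary log-concave weights.

## 3 BACKGROUND

### 3.1 Notation

Let $D=\{1,\dots,d\}$ with $d\ge2$, and let the features $X_1,\dots,X_d$ take values in standard Borel spaces. We write $H_A=L^2(X_A)$ for the square-integrable functions of $X_A$, with norm $\|\cdot\|$. The space $H_\emptyset$ consists of the constants. Braces around singletons are omitted. Positive constants $c_d,C_d$ depend only on $d$ and may change from line to line.

A nonempty family $\mathcal K$ of subsets of $D$ is **hierarchical** if it is closed under taking subsets. Its model class is $H_{\mathcal K}=\sum_{S\in\mathcal K}H_S$. Additive models and models with pairwise interactions are examples.

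### 3.2 Pure Interactions

The space of **pure interactions** among the features in $S$ is

$$V_S=\{f\in H_S:\ \mathrm E(f\mid X_{S\setminus i})=0\text{ for all }i\in S\}.$$

**Definition 1 (Decomposable Features).** $X$ is *decomposable* if every $f\in H_D$ has exactly one representation $f=\sum_{S\subseteq D}f_S$ with $f_S\in V_S$. The *stability constant* $\lambda(X)$ is the largest $\lambda\ge0$ such that

$$\lambda\sum_S\|f_S\|^2\le\Big\|\sum_Sf_S\Big\|^2\qquad\text{for all }f_S\in V_S .$$

Decomposability is equivalent to $\lambda(X)>0$ (Lemma 12). Independent features have $\lambda(X)=1$ (Hoeffding, 1948).

## 4 FULL SUPPORT DOES NOT GUARANTEE A DECOMPOSITION

One might expect difficulties to arise only from impossible feature combinations. In fact, both existence and uniqueness can fail when every combination is possible.

**Example 2 (Existence Fails for a Gaussian Mixture).** Let $X_3,\varepsilon_1,\varepsilon_2$ be standard normal and let $\xi$ be a fair random sign, all independent. Set $X_1=\xi X_3+\varepsilon_1$ and $X_2=\xi X_3+\varepsilon_2$. The density of $X$ is smooth and positive. Given $X_3=t$, the correlation of $X_1$ and $X_2$ is $t^2/(1+t^2)$, which tends to one. By Theorem 5 below, $X$ is not decomposable. Uniqueness holds by the next proposition, so some $f\in H_D$ has no decomposition.

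**Proposition 3 (Positivity Gives Uniqueness Only up to Three Features).** *If $d\le3$ and the law of $X$ is equivalent to a product measure, every function has at most one decomposition. For $d=4$ there is a strictly positive density on $\mathbb R^4$ under which four nonzero pure interactions, one on each triple of features, sum to zero.*

The proof is in Appendix A.1.5.

## 5 CHARACTERIZING DECOMPOSABLE FEATURES

The obstruction is substitution: a dependent feature may stand in for one of the participants in an interaction.

**Definition 4 (Interaction Surplus and Retention).** For $\emptyset\ne S\subseteq A\subseteq D$ and $f\in H_A$, let

$$N_{S,A}=\sum_{i\in S}H_{A\setminus i},\qquad \mathrm{Int}_{S,A}(f)=\inf_{g\in N_{S,A}}\|f-g\|^2 .$$

For $1\le s<d$, the *retention* $\delta_s$ is the largest number in $[0,1]$ such that

$$\mathrm{Int}_{S,A\cup k}(f)\ge\delta_s\,\mathrm{Int}_{S,A}(f)$$

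whenever $|S|=s$, $S\subseteq A$, $k\notin A$ and $f\in H_A$. We put $\delta=\min_s\delta_s$.

The surplus $\mathrm{Int}_{S,A}(f)$ is the risk incurred by forbidding all terms that contain the whole of $S$. For $S=j$ and $A=D$, it is the LOCO importance of feature $j$ (Lei et al., 2018). For $S=A=\{1,2\}$, it is the interaction surplus of DIP.

First-order retention measures pairwise dependence. For distinct $i,k\notin B$, define the conditional maximal correlation

$$\rho(i,k\mid B)=\sup\big\{\|\mathrm E(f\mid X_{B\cup k})\|:\ f\in H_{B\cup i},\ \mathrm E(f\mid X_B)=0,\ \|f\|\le1\big\}.$$

It is the essential supremum, over $x_B$, of the maximal correlation of $X_i$ and $X_k$ given $X_B=x_B$. By Pythagoras,

$$\delta_1=1-\max_{i,k,B}\rho(i,k\mid B)^2 .$$

**Theorem 5 (Characterization of Decomposability).** *For arbitrary features, the following are equivalent.*

*(a) $X$ is decomposable.*

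*(b) For all hierarchical $\mathcal K$ and $\mathcal L$, the space $H_{\mathcal K}$ is closed and $H_{\mathcal K}\cap H_{\mathcal L}=H_{\mathcal K\cap\mathcal L}$.*

*(c) $\delta>0$.*

*Moreover, $c_d\,\delta^{d(d-1)}\le\lambda(X)\le2^d\delta$.*

**Interpretation.** Condition (b) says that each model class contains an optimal predictor for every target, and that each function lies in a unique smallest model class. It makes no reference to orthogonality. A failure of decomposability therefore cannot be repaired by normalizing the components differently. The proof is short (Appendix A.1.2), and the remaining work lies in deciding when (c) holds.

**Categorical Features.** Suppose each feature takes finitely many values. The *support complex* $\Delta$ has a face $\{(i,x_i):i\in S\}$ for each $S$ and $x_S$ with $P(X_S=x_S)>0$. The link of a face is the support complex of the remaining features after conditioning on that face. Following Reisner's (1976) criterion, $\Delta$ is *Cohen–Macaulay* over $\mathbb R$ if every link, including $\Delta$ itself, has zero reduced real homology below its dimension.

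**Theorem 6 (Categorical Features).** *Finitely valued features are decomposable if and only if their support complex is Cohen–Macaulay over $\mathbb R$.*

For $d=2$, this is the familiar requirement that a two-way design be connected. The proof is in Appendix A.1.3.

**Example 7 (Higher Orders Are Needed in General).** Binary features are decomposable exactly when the number of support points equals the number of sets $S$ on which all $2^{|S|}$ patterns occur. Such supports are known as lopsided sets (Lawrence, 1983; Bandelt et al., 2006). Now let $d\ge3$ and let the support be $\{0,1\}^d$ without its two constant vectors. Then $\delta_1,\dots,\delta_{d-2}$ are positive, but $\delta_{d-1}=0$. See Appendix A.2.1.

## 6 REDUCING INTERACTIONS OF ALL ORDERS TO PAIRWISE DEPENDENCIES

Example 7 rules out a pairwise criterion for general features. Our main result is that log-concave features do admit one. It even suffices to test threshold events. Let

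$$e_i(t\mid B)=\min\{P(X_i\le t\mid X_B),\ P(X_i>t\mid X_B)\}$$

be the conditional Bayes error for guessing from $X_B$ whether $X_i\le t$.

**Theorem 8 (Log-Concave Features).** *Let $X$ have a log-concave density on $\mathbb R^d$. Then every function has at most one decomposition, and the following are equivalent.*

*(a) $X$ is decomposable.*

*(b) $\rho(i,k\mid B)<1$ for all $B$ and all distinct $i,k\notin B$.*

*(c) There is $\eta\in(0,1]$ such that, for all such $i,k,B$ and all $t\in\mathbb R$,*

$$\mathrm E\big(e_i(t\mid B\cup k)\mid X_B\big)\ge\eta\,e_i(t\mid B)\quad\text{almost surely.}$$

*If these conditions hold, then for all monotone functions $h_1,\dots,h_d$,*

$$\lambda\big(h_1(X_1),\dots,h_d(X_d)\big)\ \ge\ c_d\,\delta_1(X)^{C_d}>0. \tag{1}$$

**Interpretation.** The theorem needs neither smoothness nor a product support, and the correlations may be arbitrarily close to one. Together with Theorem 5 it gives

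$$c_d\,\delta_1^{C_d}\le\lambda(X)\le2^d\delta_1 .$$

So if no LOCO score can be almost erased by adding a feature, then no interaction of any order can be. The functions $h_i$ need not be injective. Hence (1) covers ordinal, censored and zero-inflated features, and it holds uniformly over all binning grids.

**Idea of the Proof.** A Hardy inequality splits any pure interaction, with control of the norm, into pure interactions supported on small boxes. The side lengths adapt to the density in each coordinate. Condition (c) says that the conditional laws of a new feature overlap as we move along any one side of such a box. Convexity turns these overlaps into a single overlap over the whole box. On that overlap the new feature behaves as if it were independent, so it cannot remove the local interaction. Appendix A.1.4 has the details.

**Example 9 (Log-Concavity Alone Is Not Enough).** Let $X$ be uniform on the tetrahedron $\{|x_1-x_2|<x_3,\ |x_1+x_2|<1-x_3\}$. Given $X_3=t$, the variables $X_1-X_2$ and $X_1+X_2$ are independent and uniform. The conditional correlation of $X_1$ and $X_2$ is therefore $\frac{(1-t)^2-t^2}{(1-t)^2+t^2}$. It tends to one as $t\to0$, so some function has no decomposition.

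## 7 CARRYING THE RESULTS OVER TO FEATURE IMPORTANCE

Let $Y$ be a square-integrable target. Write $v(A)=\mathrm{Var}\,\mathrm E(Y\mid X_A)$ for the predictive power of $A$, and let $\Psi(S)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}v(A)$. For a pair of features, $\Psi$ is the cooperative impact of König et al. (2024). Once the components exist, their identity extends by a direct calculation (Appendix A.2.2).

**Corollary 10 (DIP for Any Number of Features).** *Let $X$ be decomposable, let $|S|\ge2$, and let $\mathrm E(Y\mid X_S)=\sum_{T\subseteq S}f_T$ be the decomposition. Then $\Psi(S)=\mathrm{Var}(f_S)-\mathrm{Dep}(S)$, where*

$$\mathrm{Dep}(S)=-\sum_{T,U\subsetneq S}\ \sum_{A\subseteq S}(-1)^{|S\setminus A|}\,\mathrm{Cov}\big(\mathrm E(f_T\mid X_A),\mathrm E(f_U\mid X_A)\big).$$

*The contribution of each pair $(T,U)$ is uniquely defined, and it vanishes if the features in $S$ are independent.*

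For $|S|=2$, the terms with $T=U$ give the cross-predictability of DIP and the others give its covariance term. LOCO and SAGE (Covert et al., 2020) satisfy

$$\mathrm{LOCO}_j=\sum_{S\ni j}\Psi(S),\qquad \mathrm{SAGE}_j=\sum_{S\ni j}\frac{\Psi(S)}{|S|}.$$

Both therefore split into a standalone contribution and interaction and dependence contributions of every order.

Theorem 5(b) also supplies what the two-group version of DIP presupposes. For every split into two groups, the optimal groupwise additive model exists, and its two parts are unique up to constants. Finally, the components of any fitted predictor $\hat f\in H_S$ satisfy $\sum_T\|\hat f_T-f_T\|^2\le\lambda(X)^{-1}\|\hat f-\mathrm E(Y\mid X_S)\|^2$. A small excess risk thus guarantees accurate components.

## 8 APPLICATIONS

**Corollary 11 (Standard Models of Dependence).** *In every dimension, the following are decomposable.*

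1. *Every distribution with a nonsingular Gaussian copula and arbitrary margins.*
2. *Every distribution with a Clayton copula of parameter $\theta>0$ and arbitrary margins.*
3. *Every distribution with a nonsingular Student copula, $\nu>0$ degrees of freedom and continuous margins.*
4. *The first $d$ coordinates of a Dirichlet vector with positive parameters $(\alpha_1,\dots,\alpha_d,\alpha_0)$, where $\alpha_0\ge1$.*

*In cases 1–3, the stability constant has a positive lower bound that depends only on the copula.*

The proof is in Appendix A.2.3. In the Gaussian case the bound is $c_d(1-r^2)^{C_d}$, where $r$ is the largest absolute partial correlation over all conditioning sets.

## 9 CONCLUSION

All functions of a set of features split uniquely into pure interactions exactly when no added feature can almost replace a participant in an interaction. For categorical features, this is decided by the homology of the support. For log-concave features, it is decided by pairwise conditional correlations.

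These are population results for the squared loss. Our constants deteriorate quickly with $d$, and we have not determined their true growth. A criterion that singles out the decomposable functions of non-decomposable features also remains open.

## A THEORY

### A.1 Proofs

#### A.1.1 Preliminary Lemmata

**Lemma 12 (Decomposability and Stability).**

*(i) $X$ is decomposable if and only if $\lambda(X)>0$. In that case $H_A=\bigoplus_{T\subseteq A}V_T$ for every $A$.*

*(ii) Let $L\ge1$. If $\mathrm{Int}_{S,S}(f)\le L^2\,\mathrm{Int}_{S,D}(f)$ for all $S\ne\emptyset$ and $f\in H_S$, then $\lambda(X)\ge c_dL^{-2d}$.*

*Proof.* (i) For $A\neq\emptyset$ we have $H_A=V_A\oplus\overline{N_{A,A}}$. By induction, $\sum_{T\subseteq A}V_T$ is dense in $H_A$. If $\lambda>0$, this sum is direct and closed, so it equals $H_A$. Conversely, if $X$ is decomposable, summation is a bounded bijection from $\prod_TV_T$ to $H_D$. Its inverse is bounded by the open mapping theorem.

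(ii) Let $f=\sum_Tf_T$ with $f_T\in V_T$, and let $S\ne\emptyset$. We have $\mathrm{Int}_{S,S}(f_S)=\|f_S\|^2$ and $\sum_{T\not\supseteq S}f_T\in N_{S,D}$. Hence

$$\|f_S\|\le L\Big\|f_S+\sum_{T\not\supseteq S}f_T\Big\|\le L\Big(\|f\|+\sum_{T\supsetneq S}\|f_T\|\Big).$$

Downward induction on $|S|$ gives $\|f_S\|\le C_dL^d\|f\|$. Finally, $f_\emptyset=\mathrm Ef$. ∎

**Lemma 13 (Conditioning).** *Let $U,W$ and $U_j,U_j'$ $(j\in S)$ be random elements of standard Borel spaces, where $U_j$ is a function of $U$ and also a function of $U_j'$. Suppose that, under almost every conditional law given $W$,*

$$\mathrm{dist}\Big(f,\sum_jL^2(U_j)\Big)\le L\,\mathrm{dist}\Big(f,\sum_jL^2(U_j')\Big)\qquad\text{for all }f\in L^2(U).$$

*Then the same holds unconditionally, with $W$ appended to $U$ and to every $U_j$ and $U_j'$.*

*Proof.* Subtracting from $f$ its projection onto the closure of $\sum_jL^2(U_j,W)$ changes neither side. We may thus assume $\mathrm E(f\mid U_j,W)=0$ for all $j$. For $g\in\sum_jL^2(U_j',W)$, the hypothesis gives $\mathrm E(f^2\mid W)\le L^2\,\mathrm E((f-g)^2\mid W)$ almost surely. Take expectations. ∎

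#### A.1.2 Proof of Theorem 5

**(a)⇒(b).** By Lemma 12(i), $H_{\mathcal K}=\bigoplus_{T\in\mathcal K}V_T$ and the component maps are bounded. Both assertions follow.

**(b)⇒(c).** Let $M=H_A$ and $N=N_{S,A\cup k}$. The spaces $M$, $N$ and $M+N$ are hierarchical model classes. By (b) they are closed, and $M\cap N=N_{S,A}$. The natural bijection $M/(M\cap N)\to(M+N)/N$ is bounded, so its inverse is bounded too. The squared quotient norms of $f\in M$ are $\mathrm{Int}_{S,A}(f)$ and $\mathrm{Int}_{S,A\cup k}(f)$. There are finitely many triples $(S,A,k)$, so $\delta>0$.

**(c)⇒(a).** Adding the features outside $S$ one at a time gives $\mathrm{Int}_{S,D}(f)\ge\delta^{d-1}\mathrm{Int}_{S,S}(f)$. Lemma 12 yields $\lambda\ge c_d\delta^{d(d-1)}$, and hence (a).

**Upper bound.** Assume $\lambda>0$, and let $\pi$ map a function to the sum of its components with index $T\supseteq S$. For $f\in H_A$ and $g\in N_{S,A\cup k}$, we have $f-\pi f\in N_{S,A}$ and $\pi g=0$. Therefore

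$$\mathrm{Int}_{S,A}(f)\le\|\pi(f-g)\|^2\le2^d\lambda^{-1}\|f-g\|^2 .$$

Since $\lambda\le1$, this gives $\delta\ge2^{-d}\lambda$. ∎

#### A.1.3 Proof of Theorem 6

For $B\subseteq A$, let $K(B,A)$ be the cochain complex with degree-$j$ term $\bigoplus_{B\subseteq C\subseteq A,\,|C|=j}H_C$ and differential

$$(\nabla f)_C=\sum_{i\in C\setminus B}(-1)^{|\{l\in C:\ l<i\}|}f_{C\setminus i}.$$

Write $\mathcal H^j(B,A)$ for its cohomology. A function in $H_C$ is a function on the faces of $\Delta$ with index set $C$. So $K(B,D)$ splits according to the value of $x_B$. Up to signs, the summands are the augmented cochain complexes of the links of the faces $x_B$, shifted so that their top degree is $d$. Thus $\Delta$ is Cohen–Macaulay exactly when

$$\mathcal H^j(B,D)=0\qquad\text{for all }B\text{ and all }j<d. \tag{2}$$

Suppose $X$ is decomposable. By Lemma 12(i), $K(B,D)$ is the direct sum over $T$ of $V_T$ tensored with the shifted augmented cochain complex of the full simplex on $D\setminus(B\cup T)$. That complex is exact unless $B\cup T=D$, in which case it lives in degree $d$. This proves (2).

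Conversely, assume (2). For $k\notin A$, the complex $K(B\cup k,A\cup k)$ is a subcomplex of $K(B,A\cup k)$ with quotient $K(B,A)$. This gives exact sequences

$$\mathcal H^j(B,A\cup k)\to\mathcal H^j(B,A)\to\mathcal H^{j+1}(B\cup k,A\cup k).$$

By downward induction on $|A|$, we obtain $\mathcal H^j(B,A)=0$ for all $B\subseteq A$ and $j<|A|$.

Now take $B=A\setminus S$ and $j=|A|$. The left term vanishes, so the second map is injective. Up to sign, it is the map

$$H_A/N_{S,A}\to H_{A\cup k}/N_{S,A\cup k}$$

induced by inclusion. In finite dimensions an injective map is bounded below. Hence $\delta>0$, and Theorem 5 applies. ∎

#### A.1.4 Proof of Theorem 8

A *weight* is a log-concave function $q$ on $\mathbb R^n$ with $0<\int q<\infty$ for which $\Omega=\{q>0\}$ is open. Every log-concave density has such a version. We use the standard facts that weights are continuous on $\Omega$, decay exponentially, and have log-concave marginals (Prékopa, 1973). In particular, marginals and nonzero slices of weights are weights.

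Let $\mathbf e_i$ be the coordinate vectors. Define the smaller tail and, for $x\in\Omega$, the local scale in direction $i$ by

$$T_iq(x)=\min_\pm\int_0^\infty q(x\pm t\mathbf e_i)\,dt,\qquad r_i(x)=\sup\Big\{t\ge0:\ \min_\pm q(x\pm t\mathbf e_i)\ge q(x)/e\Big\}.$$

Put $r_U=\prod_{i\in U}r_i$ and $Q(x,\theta)=\{x':|x_i'-x_i|<\theta r_i(x)\text{ for all }i\}$.

**Lemma 14 (Local Scales).** *Let $x\in\Omega$.*

*(i) $q(x)r_i(x)/e\le T_iq(x)\le4q(x)r_i(x)$, and $\min_\pm q(x\pm t\mathbf e_i)\le q(x)e^{1-t/r_i(x)}$ for all $t\ge0$.*

*(ii) On $Q(x,1/n)$ we have $q(x)/e\le q\le e\,q(x)$.*

*(iii) On $Q(x,1/(2n))$ we have $r_i(x)/(4n)\le r_i\le3r_i(x)$.*

*Proof.* We repeatedly use $q(x+h)q(x-h)\le q(x)^2$.

(i) For $|t|<r_i(x)$, the value $q(x+t\mathbf e_i)$ lies between $q(x)/e$ and $e\,q(x)$. On one of the two sides, log-concavity bounds $q$ by $q(x)e^{-t/r_i(x)}$ at every distance $t>r_i(x)$. The claims follow, since $e+1/e<4$ and $\min_\pm q(x\pm t\mathbf e_i)\le q(x)$.

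(ii) A point $x+h\in Q(x,1/n)$ is the average of the points $x+nh_i\mathbf e_i$. This gives the lower bound. Reflection in $x$ gives the upper bound.

(iii) Let $x'\in Q(x,1/(2n))$ and $t=r_i(x)/(2n)$. By (ii), $q(x'\pm t\mathbf e_i)\ge e^{-2}q(x')$, so $r_i(x')\ge t/2$. Next let $t<r_i(x')$. The point $x\pm\frac t2\mathbf e_i$ is the midpoint of $x'\pm t\mathbf e_i$ and $2x-x'$, so $q\ge e^{-3/2}q(x)$ there. Hence $r_i(x)\ge t/3$. ∎

Call $m\in L^1(\mathbb R^n)$ *balanced* if it integrates to zero along almost every axis-parallel line. A function $f\in L^2(q)$ is a pure interaction among all $n$ coordinates exactly when $fq$ is balanced. For $U\subseteq\{1,\dots,n\}$, let $m_U$ be the result of integrating $m$ from $-\infty$ to $x_i$ in each coordinate $i\in U$.

**Lemma 15 (Mixed Hardy Inequality).** *Let $f\in L^2(q)$ and let $m=fq$ be balanced. Then $m_U=0$ almost everywhere outside $\Omega$, and*

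$$\int_\Omega\frac{m_U^2}{q\,r_U^2}\le C_n\int f^2q .$$

*Proof.* **One dimension.** Let $w$ be a weight on $\mathbb R$ with scale $\varrho$. Let $g$ be integrable, vanish outside $\{w>0\}$ and have integral zero. Its primitive $G$ also vanishes outside $\{w>0\}$. On each side of the median of $w$, apply the classical Hardy inequality with the tail mass as the variable. This gives $\int G^2w/(Tw)^2\le4\int g^2/w$. By Lemma 14(i),

$$\int\frac{G^2}{w\varrho^2}\le64\int\frac{g^2}{w}. \tag{3}$$

**Auxiliary weights.** To iterate (3), we replace $qr_U^2$ by a log-concave function. Let $W_\emptyset=q$ and

$$W_U(x)=\sup_{t\in(0,\infty)^U}\ \prod_{j\in U}t_j^2\ \inf_{\sigma\in[-1,1]^U}q\Big(x+\sum_{j\in U}\sigma_jt_j\mathbf e_j\Big).$$

The expression under the supremum is jointly log-concave in $(x,t)$, so $W_U$ is log-concave. It is positive exactly on $\Omega$. Some vertex of the box in the infimum has norm at least $(|x|+|t|)/2$, so $W_U$ inherits exponential decay from $q$. Thus $W_U$ is a weight.

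With $s=\max_jt_j/r_j(x)$, Lemma 14(i) bounds the expression under the supremum by $q(x)r_U(x)^2s^{2|U|}e^{1-s}$. Therefore

$$W_U\le C_n\,q\,r_U^2. \tag{4}$$

Let $i\notin U$, and let $\varrho(x)$ be the scale of $W_U$ in direction $i$. We claim that

$$W_{U\cup i}\ge c_n\,W_U\,\varrho^2. \tag{5}$$

Fix $0<t<\varrho(x)$, so that $W_U(x\pm t\mathbf e_i)>W_U(x)/3$. There are then two boxes in the directions $U$, centered at $x\pm t\mathbf e_i$, whose half-widths $t_j^\pm$ and infima $b^\pm$ of $q$ satisfy

$$b^\pm\prod_{j\in U}(t_j^\pm)^2\ge W_U(x)/3 .$$

Their convex hull contains the box centered at $x$ with half-width $t/2$ in direction $i$ and half-widths $\max(t_j^+,t_j^-)/4$ in the directions $j\in U$. On this box, $q\ge\min(b^+,b^-)$. Hence $W_{U\cup i}(x)\ge16^{-|U|}t^2W_U(x)/12$, which proves (5).

**Iteration.** By Fubini's theorem, on almost every line in direction $i\notin U$, the function $m_U$ has integral zero and primitive $m_{U\cup i}$. The assertion about supports follows by induction. Applying (3) on these lines with $w=W_U$, and then (5), gives

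$$\int_\Omega\frac{m_{U\cup i}^2}{W_{U\cup i}}\le C_n\int_\Omega\frac{m_U^2}{W_U}.$$

Induction on $|U|$ and (4) finish the proof. ∎

For $\psi\in C_c^\infty(\Omega)$, define

$$m[\psi]=\sum_U(\partial_U\psi)\,m_U,\qquad\text{where }\partial_U=\prod_{i\in U}\partial_i .$$

This function is linear in $\psi$, is supported in the support of $\psi$, and is square-integrable by Lemma 15. It is also balanced. Indeed, on almost every line in direction $i$, it is the derivative of the compactly supported, absolutely continuous function $\sum_{U\not\ni i}(\partial_U\psi)m_{U\cup i}$.

**Lemma 16 (Localizing Pure Interactions).** *Let $m=fq$ be as in Lemma 15, and let $0<\varepsilon\le1/(2n)$. There are countably many boxes $Q_a=Q(x_a,\varepsilon)$, at most $C_n$ of which contain any one point, and functions $\chi_a\in C_c^\infty(Q_a)$ such that*

$$m=\sum_am[\chi_a],\qquad\sum_a\int_\Omega\frac{m[\chi_a]^2}{q}\le C_n\varepsilon^{-2n}\int f^2q .$$

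*Proof.* Consider the norms $\|h\|_x=\max_i|h_i|/(\varepsilon r_i(x))$. By Lemma 14, $\|x'-x\|_x<1$ implies that $x'\in\Omega$ and that $\|\cdot\|_x$ and $\|\cdot\|_{x'}$ agree up to a factor $4n$. The norms therefore form a slowly varying metric on $\Omega$.

Such a metric admits a locally finite smooth partition of unity $(\chi_a)$, compactly supported in unit balls of bounded overlap, whose derivatives of each order are bounded with respect to $\|\cdot\|_x$ (Hörmander, 1990, Lemma 1.4.9 and Theorem 1.4.10). The bounds depend only on $n$, the order and the comparison factor. In particular, $|\partial_U\chi_a|\le C_n\varepsilon^{-|U|}/r_U$.

The identity follows because $\sum_a\partial_U\chi_a=0$ for $U\neq\emptyset$. The inequality follows from the bounded overlap and Lemma 15. ∎

**Lemma 17 (Adding One Feature).** *Let $p(x,y)$ be a weight on $\mathbb R^n\times\mathbb R$ with marginal $q(x)$. Suppose that, for some $\eta\in(0,1]$,*

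$$\int T_ip(x,y)\,dy\ge\eta\,T_iq(x)\qquad\text{for all }x\text{ and all }i\le n. \tag{6}$$

*Let $f\in L^2(q)$ with $fq$ balanced. Let $g=\sum_{i\le n}g_i$, where $g_i\in L^2(p)$ does not depend on $x_i$. Then $\|f\|\le C_n\eta^{-n}\|f-g\|$ in $L^2(p)$.*

*Proof.* **Overlap in each direction.** Fix $x\in\Omega$. Put $w=p(x,\cdot)$, $M=\sup w$ and $J=\{w>M/e\}$. If $w(y_0)\ge Me^{-1/2}$, log-concavity gives $w(y)\le Me^{-|y-y_0|/(2|J|)}$ for $|y-y_0|\ge|J|$. So, with absolute constants,

$$M|J|/e\le q(x)\le CM|J|,\qquad\int\sqrt w\le C\sqrt M\,|J| .$$

Let $s_i(y)$ be the scale of $p$ at $(x,y)$ in direction $i$, and let $r_i$ be the scale of $q$. By (6) and Lemma 14(i),

$$\frac{\eta\,q(x)r_i(x)}{e}\le4\int ws_i\le C\sqrt M\,|J|\,\sup_y\sqrt{w(y)}\,s_i(y).$$

Hence there are points $y_i$ such that $u_i=\sqrt{w(y_i)/M}\in(0,1]$ satisfies

$$u_i\,s_i(y_i)\ge c_1\eta\,r_i(x),$$

where $c_1\le1$ is an absolute constant.

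**Overlap on a box.** Set

$$\varepsilon=\frac{c_1\eta}{2n},\qquad\theta_i=\frac{u_i}{2n},\qquad\theta_0=1-\sum_{i=1}^n\theta_i\ge\frac12,\qquad I=\theta_0J+\sum_{i=1}^n\theta_iy_i .$$

Every point $(x+h,y)\in Q(x,\varepsilon)\times I$ can be written as

$$\theta_0(x,z)+\sum_{i=1}^n\theta_i\Big(x+\frac{h_i}{\theta_i}\mathbf e_i,\ y_i\Big),\qquad z\in J,\quad\Big|\frac{h_i}{\theta_i}\Big|<s_i(y_i).$$

By log-concavity and the inequality $u^u\ge e^{-1/e}$,

$$p(x+h,y)\ge\frac Me\prod_iu_i^{u_i/n}\ge Me^{-2}.$$

Also $q(x+h)\le e\,q(x)\le CM|I|$. We conclude that

$$p(x',y)\ge c\,q(x')/|I|\qquad\text{on }Q(x,\varepsilon)\times I. \tag{7}$$

**A test function.** Apply Lemma 16 to $m=fq$ with this $\varepsilon$, and let $I_a$ be the interval belonging to $x_a$. Define

$$F_a(x,y)=\frac{m[\chi_a](x)\,\mathbf 1_{I_a}(y)}{|I_a|\,p(x,y)} .$$

By (7), $\|F_a\|^2\le C\int m[\chi_a]^2/q$. The supports have bounded overlap, so $F=\sum_aF_a$ converges in $L^2(p)$ and $\|F\|\le C_n\eta^{-n}\|f\|$.

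Since $m[\chi_a]$ is balanced, $\langle F_a,g_i\rangle=0$ for all $i$. Moreover, $\langle F,f\rangle=\sum_a\int m[\chi_a]f=\|f\|^2$. Therefore

$$\|f\|^2=\langle F,f-g\rangle\le C_n\eta^{-n}\|f\|\,\|f-g\| .\qquad∎$$

For a weight $p$ on $\mathbb R^d$ with marginals $p_A$, we say that $\mathrm{Th}(i,\eta)$ holds if

$$\int T_ip_{B\cup i\cup k}\,dx_k\ge\eta\,T_ip_{B\cup i}$$

everywhere, for all $k\ne i$ and all $B\subseteq D\setminus\{i,k\}$. This property passes to nonzero slices in coordinates other than $i$. It also survives truncation.

**Lemma 18 (Truncation).** *Let $p$ satisfy $\mathrm{Th}(i,\eta)$, let $l\ne i$, and let $I$ be an open interval such that $p'=p\,\mathbf 1\{x_l\in I\}$ is nonzero. Then $p'$ satisfies $\mathrm{Th}(i,\eta^2/65)$.*

*Proof.* Fix $B$ and $k$. If $l\in B$, both sides of the inequality are multiplied by the same indicator.

**The case $l=k$.** Fix $x_{B\cup i}$. Let $u(y)$ and $w(y)$ be the two tail integrals of $p_{B\cup i\cup k}$ in direction $i$, as functions of $y=x_k$. The functions $u$, $w$, $s=u+w$ and $\mu=\min(u,w)$ are log-concave. On $\{s>0\}$, both $u$ and $w$ are continuous, because they are lower semicontinuous and their sum is continuous. We know that $\int\mu\ge\eta\min(\int u,\int w)$, and we claim that

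$$\int_I\mu\ge\frac{\eta}{65}\min\Big(\int_Iu,\int_Iw\Big). \tag{8}$$

We may assume $\emptyset\neq I\subseteq\{s>0\}$. By symmetry, we may also assume $u\ge w$ at the median of $s\mathbf 1_I$. Let $y_1\le y_2$ be the endpoints of the maximal subinterval of $I$ that contains this median and on which $u\ge w$. Then

$$\int_Iw\le\int_I\mu+\int_{I\cap(-\infty,y_1)}s+\int_{I\cap(y_2,\infty)}s. \tag{9}$$

If $y_2\notin I$, the last term is zero. Otherwise $\mu(y_2)=s(y_2)/2$. By Lemma 14(i), the last term is then at most $4s(y_2)r$, where $r$ is the scale of $s\mathbf 1_I$ at $y_2$. The points $y_2\pm r/2$ lie in $I$, and there are two possibilities.

- Suppose $\mu(y_2\pm r/2)\le\mu(y_2)/2$ for both signs. By log-concavity, every step of length $r/2$ away from $y_2$ at least halves $\mu$. Hence $\int\mu\le2\int_I\mu$, and (8) follows from the hypothesis.
- Otherwise $\mu\ge\mu(y_2)/2$ on a subinterval of $I$ of length $r/2$. Then $\int_I\mu\ge s(y_2)r/8$, and the last term in (9) is at most $32\int_I\mu$.

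The same argument applies at $y_1$. So either (8) has already been shown, or (9) gives $\int_Iw\le65\int_I\mu$, which implies (8).

**The case $l\notin B\cup k$.** A minimum of integrals is at least the integral of the minimum. Combining this with $\mathrm{Th}(i,\eta)$ and (8),

$$\int T_ip'_{B\cup i\cup k}\,dx_k\ \ge\int_I\!\int T_ip_{B\cup i\cup k\cup l}\,dx_k\,dx_l\ \ge\ \eta\int_IT_ip_{B\cup i\cup l}\,dx_l\ \ge\ \frac{\eta^2}{65}\,T_ip'_{B\cup i}.\qquad∎$$

**Lemma 19 (Monotone Transformations).** *Let the density of $X$ be a weight that satisfies $\mathrm{Th}(j,\eta)$ for all $j\in S$, and let $Z_j=h_j(X_j)$ with $h_j$ monotone. Then, for all $f\in L^2(Z_S)$,*

$$\mathrm{dist}\Big(f,\sum_{j\in S}L^2(Z_{S\setminus j})\Big)\le C_d\,\eta^{-C_d}\ \mathrm{dist}\Big(f,\sum_{j\in S}L^2(X_{D\setminus j})\Big).$$

*Proof.* The claim is trivial for $S=\emptyset$. We use induction on the number of $j\in S$ for which $h_j$ is not the identity, in all dimensions up to $d$ at once.

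Suppose there is no such $j$. Lemma 17 applies to the conditional laws of $(X_S,X_k)$ given $X_B$, for all disjoint $S$, $k$ and $B$. By Lemma 13,

$$\mathrm{Int}_{S,S\cup B}(f)\le C_d\,\eta^{-2d}\,\mathrm{Int}_{S,S\cup B\cup k}(f).$$

Adding the features outside $S$ one at a time proves the claim.

Now let $h_i$ differ from the identity for some $i\in S$, and put $S'=S\setminus i$. Let $R$ be any number larger than the distance on the right. The induction hypothesis, with $h_i$ replaced by the identity, gives $g_i\in L^2(Z_{S'})$ and $g_j\in L^2(Z_{S'\setminus j},X_i)$ for $j\in S'$ such that

$$\Big\|(f-g_i)-\sum_{j\in S'}g_j\Big\|\le C_d\,\eta^{-C_d}R .$$

Conditioning on $Z_i$ either fixes $X_i$ or restricts it to an interval. By Lemma 18 and the remark before it, almost every such conditional law satisfies $\mathrm{Th}(j,\eta^2/65)$ for all $j\in S'$. Apply the induction hypothesis for $S'$ to these laws, and then Lemma 13 with $W=Z_i$. Since $f-g_i\in L^2(Z_S)$ and $g_j\in L^2(X_{D\setminus j})$, we obtain

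$$\mathrm{dist}\Big(f-g_i,\sum_{j\in S'}L^2(Z_{S\setminus j})\Big)\le C_d\,\eta^{-C_d}R$$

with a larger $C_d$. As $g_i\in L^2(Z_{S\setminus i})$, this completes the induction. ∎

*Proof of Theorem 8.* **(a)⇒(b)** follows from Theorem 5.

**(b)⇒(c).** Apply the definition of $\delta_1$ to $f=\mathbf 1_E(X_B)\mathbf 1\{X_i\le t\}$, for all measurable $E$. This gives

$$\mathrm E\big(\mathrm{Var}(\mathbf 1\{X_i\le t\}\mid X_{B\cup k})\mid X_B\big)\ge\delta_1\,\mathrm{Var}(\mathbf 1\{X_i\le t\}\mid X_B).$$

Since $\frac12\min(u,1-u)\le u(1-u)\le\min(u,1-u)$, condition (c) holds with $\eta=\delta_1/2$.

**(c)⇒(a) and the bound (1).** Multiplying (c) by $p_B$ gives the inequality in $\mathrm{Th}(i,\eta)$ almost everywhere. Both sides vanish outside $\{p_{B\cup i}>0\}$. On that open set they are positive and log-concave, hence continuous. So $\mathrm{Th}(i,\eta)$ holds for every $i$.

Let $Z_j=h_j(X_j)$. Because $L^2(Z_{D\setminus j})\subseteq L^2(X_{D\setminus j})$, Lemma 19 verifies the hypothesis of Lemma 12(ii) for $Z$, with $L=C_d\eta^{-C_d}$. Hence $\lambda(Z)\ge c_d\eta^{C_d}$. Taking each $h_j$ to be the identity gives (a). Taking $\eta=\delta_1/2$ gives (1).

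**Uniqueness.** Here we assume only log-concavity. Suppose $\sum_Tf_T=0$ with $f_T\in V_T$ not all zero, and let $S$ be maximal with $f_S\ne0$. Taking expectations shows that $S\ne\emptyset$. Put $q=p_S$ and $m=f_Sq$.

Every point of $\{q>0\}$ lies in an open box $Q$ for which there is a box $Q'\subseteq\mathbb R^{D\setminus S}$ such that $Q\times Q'$ has compact closure in $\{p>0\}$. All $f_T$ are Lebesgue square-integrable on $Q\times Q'$. For $\psi\in C_c^\infty(Q)$, integrate $m[\psi]\sum_Tf_T=0$ over $Q\times Q'$. The terms with $T\not\supseteq S$ vanish because $m[\psi]$ is balanced, and those with $T\supsetneq S$ are zero. Thus $\int f_S\,m[\psi]=0$.

A finite partition of unity extends this to all $\psi\in C_c^\infty(\{q>0\})$. Lemma 16 then gives $\|f_S\|^2=\sum_a\int f_S\,m[\chi_a]=0$, a contradiction. ∎

#### A.1.5 Proof of Proposition 3

**At most three features.** Suppose $\sum_Sf_S=0$. Each of $f_\emptyset$ and $f_D$ is orthogonal to all other terms, so both vanish. For $d=3$, fixing a typical $x_3$ gives $f_{12}=\alpha(x_1)-\beta(x_2)$ with measurable $\alpha$ and $\beta$. Let $\alpha_N,\beta_N$ be these functions clipped to $[-N,N]$. Then $\alpha_N-\beta_N$ is orthogonal to $f_{12}$, is dominated by $|f_{12}|$, and converges to $f_{12}$. Hence $f_{12}=0$, and likewise for the other pairs. The remaining relation $\sum_if_i=0$ forces each $f_i$ to be constant, and therefore zero.

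**Four features.** For an alternating function $a$ on $\mathbb Z^2$, write

$$\nabla a(x,y,z)=a(y,z)-a(x,z)+a(x,y).$$

We first construct such an $a$ and a summable alternating function $m$ on $\mathbb Z^3$ with

$$\sum_zm(x,y,z)=0\ \text{ for all }x,y,\qquad\nabla a\text{ bounded on }\{m\ne0\},\qquad\sum m\,\nabla a\ne0. \tag{10}$$

Triangulate a Möbius strip so that its core and its boundary are disjoint chordless edge cycles of the same length $\ell$. This can be arranged by subdividing. Take copies $M_0,M_1,\dots$, and glue the boundary of $M_n$ to the core of $M_{n+1}$. Let $\gamma_n$ be the core of $M_n$. With suitable orientations, there are copies $c_n$ of one fixed 2-chain such that $\partial c_n=2\gamma_n-\gamma_{n+1}$. Attach a cone over $\gamma_0$, with 2-chain $c_*$ satisfying $\partial c_*=\gamma_0$. Label the vertices by $\mathbb Z$ and put

$$m=c_*-\sum_{n\ge0}2^{-n-1}c_n .$$

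Viewed as an alternating function on triples, $m$ is summable. Its boundary telescopes to zero, which is the first property in (10).

On $M_n$, choose a 1-cocycle with period $2^n$ along $\gamma_n$. Its period along $\gamma_{n+1}$ is then $2^{n+1}$. After adding a coboundary, it equals $2^n/\ell$ on each edge of $\gamma_n$ and $2^{n+1}/\ell$ on each edge of $\gamma_{n+1}$. These cocycles agree where the strips meet. Let $a$ be their union, extended by zero to all other pairs. Then $\nabla a$ vanishes on the triangles of all strips and pairs to $1$ with $c_*$. This proves (10).

Let $f=\nabla a$. Define a strictly positive exchangeable distribution on $\mathbb Z^4$ by

$$p(x)\ \propto\ \sum_{\sigma\in\mathfrak S_4}|m(x_{\sigma1},x_{\sigma2},x_{\sigma3})|\,\mathbf 1\{x_{\sigma4}=x_{\sigma3}\}+\frac{2^{-\sum_i|x_i|}}{1+\sum_{i<j<k}f(x_i,x_j,x_k)^2}.$$

Then $m/p_{123}$ is bounded. Also $f\in L^2(p_{123})$, by (10) and because $f$ vanishes on triples with a repeated entry. Let $G$ be the closure in $L^2(p_{123})$ of $\{\nabla b:\ b\in L^2(p_{12})\text{ alternating}\}$, and let $h$ be the projection of $f$ onto $G^\perp$. By (10), $m/p_{123}$ is orthogonal to $G$ but not to $f$. Hence $h\ne0$.

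Since $p>0$, convergence in $L^2$ implies pointwise convergence. So $h$ is a pointwise limit of functions of the form $\nabla b$. It is therefore alternating and satisfies

$$h(x_2,x_3,x_4)-h(x_1,x_3,x_4)+h(x_1,x_2,x_4)-h(x_1,x_2,x_3)=0. \tag{11}$$

The function $b=\mathrm E(h(X_1,X_2,X_3)\mid X_1,X_2)$ is alternating, and exchangeability gives $0=\langle h,\nabla b\rangle=3\|b\|^2$. By symmetry, all four terms in (11) are pure interactions.

Finally, add independent uniform noise on $[0,1)$ to each feature and evaluate $h$ at the integer parts. This gives the example on $\mathbb R^4$. ∎

### A.2 Examples and Corollaries

#### A.2.1 Example 7

For binary features and $f\in V_S$, the function $fp_S$ on $\{0,1\}^S$ is negated whenever one bit is flipped. So $\dim V_S=1$ if all patterns occur on $S$, and $V_S=0$ otherwise. The spaces $V_S$ span $H_D$, whose dimension is the number of support points. This proves the counting criterion.

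The cube without its two constant vectors has $2^d-2$ points, and all patterns occur on $2^d-1$ sets. Hence $\delta=0$.

Now let $|S|\le d-2$. If $A\cup k\ne D$, then $X_{A\cup k}$ has full support and is decomposable. If $A\cup k=D$, then $B=A\setminus S$ is nonempty. Given $X_B$, the support is a cube with at most one point removed, which is decomposable by the counting criterion. Theorem 5 and Lemma 13 give $\delta_{|S|}>0$. ∎

#### A.2.2 Proof of Corollary 10

Let $g=\sum_{T\subsetneq S}f_T$. We have $f_S\perp g$, and $\mathrm E(f_S\mid X_A)=0$ for $A\subsetneq S$. So for $A\subseteq S$,

$$v(A)=\mathrm{Var}\,\mathrm E(g\mid X_A)+\mathbf 1\{A=S\}\,\mathrm{Var}(f_S).$$

Expanding $g$ gives the formula. Under independence, the covariance in $\mathrm{Dep}(S)$ equals $\mathbf 1\{T=U\subseteq A\}\mathrm{Var}(f_T)$. Its alternating sum over $A$ is zero because $T\ne S$. ∎

#### A.2.3 Proof of Corollary 11

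**Gaussian Copulas.** Conditional pairs of a Gaussian vector are bivariate normal. Their maximal correlation is the absolute partial correlation (Gebelein, 1941), which is below one. Every distribution with a Gaussian copula is a coordinatewise monotone image of a Gaussian vector, so (1) applies.

**Clayton Copulas.** Let $X$ have the Pareto density proportional to $(1+\sum_ix_i)^{-a-d}$ on $(0,\infty)^d$, where $a=1/\theta$. The variables $(1+X_i)^{-a}$ follow the Clayton copula. The vector $\log X$ has a density proportional to

$$\exp\Big(\sum_iz_i-(a+d)\log\Big(1+\sum_ie^{z_i}\Big)\Big),$$

which is log-concave. Condition (c) of Theorem 8 is unchanged by taking logarithms, so we check it for $X$.

Given $X_B$, the pair $(X_i,X_k)/(1+\sum_{j\in B}X_j)$ is a bivariate Pareto vector $(R,R')$ with parameter $b=a+|B|$. It satisfies

$$P(R>t)=(1+t)^{-b},\qquad P(R>t\mid R')=\Big(1+\frac t{1+R'}\Big)^{-b-1}.$$

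For $t\ge1$, the event $t\le1+R'\le2t$ has probability $(1-2^{-b})t^{-b}$. On it, $P(R>t\mid R')\in[2^{-b-1},2/3]$. The Bayes error without $R'$ is at most $t^{-b}$.

For $0<t\le1$, the event $R'\le1$ has probability $1-2^{-b}$. On it, the conditional Bayes error is at least $\min(t/3,2^{-b-1})$. The Bayes error without $R'$ is at most $bt$.

Thus (c) holds, and (1) applies.

**Student Copulas.** Take the Pareto vector with $a=\nu$, and let $\xi_1,\dots,\xi_d$ be fair signs, independent of each other and of $X$. Write $\xi_U=\prod_{i\in U}\xi_i$. For the features $\xi_iX_i$, the model class of a hierarchical family $\mathcal K$ is

$$\bigoplus_{T\cup U\in\mathcal K}\xi_UV_T,$$

and the component maps are bounded. These features therefore satisfy Theorem 5(b).

Their density is proportional to $(1+\sum_i|x_i|)^{-\nu-d}$. Its ratio to any centered nonsingular Student density with $\nu$ degrees of freedom is bounded above and below. Such a change of density leaves the spaces $H_A$ and their topology unchanged, so it preserves Theorem 5(b). Passing to other continuous margins does not change the $\sigma$-algebras of the features.

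**Dirichlet Features.** The density of $\log X$ is proportional to $e^{\sum_i\alpha_iz_i}(1-\sum_ie^{z_i})^{\alpha_0-1}$ on $\{\sum_ie^{z_i}<1\}$. It is log-concave. Given $X_B$, the rescaled pair $(X_i,X_k)$ consists of the first two coordinates $(R,R')$ of a Dirichlet vector with parameters $(\alpha_i,\alpha_k,\gamma)$, where $\gamma\ge\alpha_0$. In terms of rising factorials,

$$\mathrm E(R^n\mid R')=(1-R')^n\,\frac{(\alpha_i)_n}{(\alpha_i+\gamma)_n},$$

and symmetrically with the roles exchanged. Both conditional expectations preserve polynomial degree, so the orthogonal polynomials of the two margins diagonalize them. The largest nontrivial singular value occurs at $n=1$, which gives

$$\rho(i,k\mid B)^2=\frac{\alpha_i\alpha_k}{(\alpha_i+\gamma)(\alpha_k+\gamma)}<1 .$$

Theorem 8 applies. ∎
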